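\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{On closed forms for the median and mode of the generalized hyperbolic and related distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tight bounds are known for the median and mode of the generalized hyperbolic (GH), variance-gamma (VG) and McKay Type I distributions. We determine the shape parameters for which these bounds can be improved to exact formulas in the asymmetry parameter. A formula may combine algebraic functions, solutions of linear differential equations, the Lambert $W$ function and quantile functions of Pearson distributions, provided that their indices and shape parameters do not vary with the asymmetry. In this sense, the GH median (with $\delta,\gamma>0$) has a closed form if and only if $\lambda=0$, the VG median if and only if $\lambda\in\{1,2\}$, and the McKay Type I median never has one. When it is not zero, the mode has a closed form exactly for integer $\lambda$ in the GH and VG cases, and exactly for $m=1/2$ in the McKay case. We also show that the cases found by Gaunt and Merkle are the only ones in which the GH or VG mode, as a function of all the parameters other than $\lambda$, is expressible by radicals.
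\end{abstract}

\noindent{\bf Keywords:} Generalized hyperbolic distribution; variance-gamma distribution; McKay Type I distribution; median; mode; closed form; differential Galois theory

\noindent{\bf AMS 2020 Subject Classification:} Primary 60E05; 62E15; 12H05

\section{Introduction}

The generalized hyperbolic (GH) distribution \cite{bn}, with location parameter zero, has density proportional to
\[
\e^{\beta x}\big(\sqrt{\delta^2+x^2}\big)^{\lambda-1/2}K_{\lambda-1/2}\big(\alpha\sqrt{\delta^2+x^2}\big),\quad x\in\mathbb{R}.
\]
Here $\lambda\in\mathbb{R}$, $\delta>0$, $\alpha=\sqrt{\beta^2+\gamma^2}$, and $K_\nu$ is a modified Bessel function (see Appendix \ref{app}). We assume throughout that $\gamma>0$ and, by reflection, that $\beta>0$. The case $\delta=0$, $\lambda>0$ is the variance-gamma (VG) distribution. The McKay Type I distribution \cite{mckay}, with unit scale, has density
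\begin{equation}\label{mck}
\frac{\sqrt{\pi}(c^2-1)^{m+1/2}}{2^m\Gamma(m+1/2)}\,x^m\e^{-cx}I_m(x),\quad x>0,
\end{equation}
where $m>-1/2$ and $c>1$. We call $\beta$ and $c$ the asymmetry parameters.

Gaunt and Merkle \cite{gm} studied the mode $M$ of these distributions. It is zero for the VG distribution with $\lambda\le1$ and for the McKay Type I distribution with $m\le0$. Otherwise it is positive, and it solves
\begin{equation}\label{mode}
\frac{\alpha M}{z}\cdot\frac{K_{\lambda-3/2}(z)}{K_{\lambda-1/2}(z)}=\frac{\beta}{\alpha},\qquad z=\alpha\sqrt{\delta^2+M^2},
\end{equation}
in the GH and VG cases, and
\begin{equation}\label{modeI}
I_{m-1}(M)=cI_m(M)
\end{equation}
in the McKay case. They derived tight bounds from these equations. They also observed \cite[Section 2.4]{gm} that (\ref{mode}) reduces to an equation of degree at most four for $\lambda\in\{0,1,2,3\}$, and for $\lambda\in\{4,5\}$ if $\delta=0$, and that (\ref{modeI}) can be solved for $m=1/2$. For the median they recorded one exact formula, for the VG distribution with $\lambda=1$, and conjectured bounds. Gaunt and Ouimet \cite{go} have since resolved these conjectures, and have shown that the GH median equals $\beta\delta/\gamma$ when $\lambda=0$.

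Both papers turn to inequalities because exact formulas are lacking. To our knowledge, it has not been shown that such formulas do not exist, or that the lists of exceptions are complete. We settle these questions for a wide notion of closed form (Definition \ref{def}). It admits Bessel and hypergeometric functions, and also the functions that one would naturally try for an implicitly defined quantity: the Lambert $W$ function and the normal, gamma, beta and Student quantile functions. Their indices must be constant as the asymmetry parameter varies. The answer is given in Table \ref{tab}. Just one closed form for the median is missing from \cite{gm,go}, namely the VG case $\lambda=2$. Among the medians with no closed form are those of the hyperbolic distribution ($\lambda=1$), the normal-inverse Gaussian distribution ($\lambda=-1/2$) and the product of two correlated zero-mean normal variables.

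\begin{table}[h]
\centering
\caption{All cases with a closed form in $\beta$ (for fixed $\lambda,\gamma,\delta$) or in $c$ (for fixed $m$).}\label{tab}
\medskip
\begin{tabular}{|l|l|l|}
\hline
 & Median & Mode, when non-zero\\
\hline
GH & $\lambda=0$ (Theorem \ref{medgh}) & $\lambda\in\Z$ (Theorem \ref{modgh})\\
VG & $\lambda=1,2$ (Theorem \ref{medvg}) & $\lambda=2,3,\ldots$ (Theorem \ref{modvg})\\
McKay Type I & none (Theorem \ref{medmc}) & $m=1/2$ (Theorem \ref{modmc})\\
\hline
\end{tabular}
\end{table}

Our proofs use invariant differential forms, a method due to Ax \cite{ax}. The closest earlier results concern first-order equations. Rosenlicht \cite{ros} gave a criterion for exponential equations to have no Liouvillian solution, which was applied to the Lambert function in \cite{bcdj}; see also \cite{jk}. First-order differential equations that can be solved by iterating linear ones are studied in \cite{npt,krs}, and functions built in this way are among the classical functions of Umemura \cite{um}. Two features of our problem need further arguments. The median is a level curve of a distribution function in two variables, which for general $\lambda$ leads to a nonlinear equation of second order. Also, our closed forms include quantile functions, so they are not confined to towers of linear equations.

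Section \ref{sec2} gives two obstructions to a closed form. They are applied to the mode in Section \ref{sec3} and to the median in Section \ref{sec4}.

\section{Functions with a closed form}\label{sec2}

\begin{definition}\label{def}
A function $f$ of a real variable $t$ has a \emph{closed form} if, on some disc centred in its domain, there are fields of meromorphic functions $\C(t)=F_0\subset F_1\subset\cdots\subset F_n$ such that $f$ agrees with an element of $F_n$ on the real diameter, and each $F_{i+1}$ is generated over $F_i$ by one of the following:
\begin{itemize}
\item[(a)] a function that is algebraic over $F_i$;
\item[(b)] the entries of an invertible matrix $Y$ such that $Y'Y^{-1}$ has entries in $F_i$;
\item[(c)] a holomorphic function $\tau$ and its derivative, where $G(\tau)\in F_i$ for some non-constant holomorphic function $G$ such that $G''/G'$ is a rational function.
\end{itemize}
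\end{definition}

Step (b) allows exponentials, indefinite integrals, and substitution into any solution of a linear differential equation with polynomial coefficients. Step (c) allows substitution into $G^{-1}$. The choice $G(x)=x\e^x$ gives the Lambert function, and elliptic integrals of the first kind give elliptic functions. The distribution function of any Pearson or generalized inverse Gaussian distribution is also admissible as $G$. Arbitrary complex constants may be used. The definition is unaffected by an algebraic change of the variable $t$.

We shrink the disc when convenient, and work in an algebraic closure of its field of meromorphic functions. The derivation ${}'=\dd/\dd t$ extends uniquely to this field, and its constants are $\C$. A bar denotes algebraic closure.

For differential subfields $\C\subset k\subset L$, let $\Omega_{L/k}$ be the $L$-vector space of K\"ahler differentials. Its dimension is the transcendence degree of $L/k$, and $\dd v=0$ exactly when $v$ is algebraic over $k$. The derivation acts on it by $D(u\,\dd v)=u'\,\dd v+u\,\dd(v')$; see \cite{ax}. A form $\omega$ is \emph{invariant} if $D\omega=0$. We use three standard facts.

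\begin{itemize}
\item[(F1)] Suppose that $\Omega_{L/k}$ has a basis of invariant forms. Then the invariant forms are its $\C$-linear combinations. If $\psi\ne0$ and $D\psi=a\psi$, then $\psi=A\omega$ with $\omega$ invariant and $A'=aA$. Indeed, all coordinates of $\psi$ solve $A'=aA$, so they are proportional over $\C$.

\item[(F2)] (See \cite{ax}.) Let $\C\subset k_1\subset L$ be any fields. If $\sum_j\kappa_j\,\dd u_j/u_j+\dd v=0$ in $\Omega_{L/k_1}$, with $\kappa_j\in\C$, then $\dd v=0$. Otherwise, enlarge $k_1$ until $v$ is a transcendence basis. In the function field generated by $v$ and the $u_j$, the form $\dd v$ has a multiple pole, whereas the $\dd u_j/u_j$ have only simple poles.

\item[(F3)] Let $P\in\C(x)[y]$. If $\dd y/\dd x=P(x,y)$ has a non-zero solution algebraic over $k(x)$, with $k$ treated as constant, then it has one algebraic over $\C(x)$. Indeed, the solution is defined over a finitely generated subfield of $k$, which can be embedded in $\C$ without moving the coefficients of $P$.
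\end{itemize}

The first lemma isolates one step of the tower. Passing to a subgroup of the Galois group, as we do for step (b), is a device also used in \cite{krs}.

\begin{lemma}\label{step}
Let $f$ have a closed form and be transcendental over $\C(t)$. Then there are algebraically closed differential fields $k\subset L$, containing $\C(t)$, such that $f\in L\setminus k$ and one of the following holds.
\begin{itemize}
\item[(I)] $L=\overline{k(\tau)}$, and $u\,\dd\tau$ is invariant for some non-zero $u\in\overline{\C(\tau)}$.
\item[(II)] $L=\overline{k(\tau,\tau')}$ has transcendence degree two over $k$, and $\Omega_{L/k}$ has an invariant basis $\omega_1,\omega_2$ with $\dd\omega_2\ne0$ and $\omega_1=r(\tau)\,\dd\tau-\dd p/p$, where $r\in\C(x)$ and $p\in L^*$.
\end{itemize}
\end{lemma}

\begin{proof}
If $u\in\overline{\C(\tau)}$, then $D(u\,\dd\tau)=\dd(u\tau')$. The invariance in (I) therefore follows from $u\tau'\in k$. Choose $i$ so that $f$ is algebraic over $F_{i+1}$ but not over $F_i$. This step is of type (b) or (c).

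In case (b), $F_{i+1}/F_i$ is a Picard--Vessiot extension, and we use the Galois theory in \cite[Chapter 1]{ps}. Some coefficient $v$ of the minimal polynomial of $f$ over $F_{i+1}$ is transcendental over $F_i$. It is therefore moved by the identity component of the Galois group. A connected complex linear algebraic group is generated by closed subgroups isomorphic to $\mathbb{G}_a$ or $\mathbb{G}_m$, so one such subgroup moves $v$. Let $F$ be its fixed field. Then $F_{i+1}=F(\tau)$, where $\tau$ is transcendental over $F$ and either $\tau'\in F$ or $\tau'/\tau\in F$. Put $k=\overline F$ and $L=\overline{F_{i+1}}$. As $v\in F(\tau)\setminus F$, we have $v\notin k$. Hence $f\notin k$, since otherwise all conjugates of $f$ over $F_{i+1}$, and so $v$, would lie in $k$. This gives (I).

In case (c), put $k=\overline{F_i}$ and $L=\overline{F_{i+1}}$, so that $\tau\notin k$. Let $r=G''/G'$, $g=G(\tau)\in k$ and $p=G'(\tau)=g'/\tau'$. Set
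\[
\omega_1=r(\tau)\,\dd\tau-\dd p/p,\qquad \omega_2=p\,\dd\tau-g\omega_1.
\]
We have $D\omega_1=\dd(r(\tau)\tau'-p'/p)=0$ and $D(p\,\dd\tau)=g'r(\tau)\,\dd\tau+p\,\dd(g'/p)=g'\omega_1$. Thus both forms are invariant. If the transcendence degree is two, they are a basis and $\dd\omega_2=\dd p\wedge\dd\tau\neq0$, which gives (II).

Suppose that it is one. If $\omega_1=0$, then $\dd p/\dd\tau=r(\tau)p$. By (F3), $G'$ is an algebraic function, and (I) holds with $u=p$. If $\omega_1\ne0$, then $\omega_2=\kappa\omega_1$ with $\kappa\in\C$, and $a=(g+\kappa)/p$ solves $\dd a/\dd\tau+r(\tau)a=1$. By (F3), this equation has an algebraic solution $a_0$ over $\C$. Then $(a_0G')'=G'$, so $a_0G'=G+\kappa_0$ for a constant $\kappa_0$. Now (I) holds with $u=1/a_0(\tau)$, because $u\tau'=g'/(g+\kappa_0)$.
\end{proof}

The first obstruction concerns the Riccati equation (\ref{ric}) for ratios of Bessel functions, whose right-hand side is
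\[
Q(z,R)=R^2+\frac{2\nu-1}{z}R-1.
\]
The forms $\varphi_j$ in the proof are a Godbillon--Vey sequence for this equation; see \cite{cas} for this notion, and \cite{bcfn} for related uses of connection forms.

\begin{proposition}\label{bessel}
Let $f$ have a closed form. Let $z$ be a non-constant function with $\overline{\C(t,z)}=\overline{\C(t,f)}$, and let $R$ be algebraic over $\C(t,f,f')$. If $R'=Q(z,R)z'$, then $\nu-1/2\in\Z$.
\end{proposition}

\begin{proof}
By Liouville's theorem (Appendix \ref{app}), it is enough to find an algebraic solution of (\ref{ric}). If $f$ is algebraic, then $R$, as a function of $z$, is one. Otherwise take $k\subset L$ from Lemma \ref{step}, so that $z\in L\setminus k$ and $R\in L$. We shall find $S\in L$ with $\dd S=Q(z,S)\,\dd z$. Such an $S$ is non-zero and algebraic over $k(z)$, so (F3) then completes the proof.

Write $Q$ and $Q_R=\partial Q/\partial R$ for the values at $(z,R)$, and let $\chi=\dd R-Q\,\dd z$. If $\chi=0$, take $S=R$. Otherwise $D\chi=z'\,\dd Q-Q'\,\dd z=Q_Rz'\chi$, and (F1) gives
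\[
\chi=\eta\varphi_0,\qquad \eta'=Q_Rz'\eta,
\]
with $\varphi_0\neq0$ invariant. Next, $D(\dd\eta/\eta-Q_R\,\dd z)=z'\,\dd Q_R-(Q_R)'\,\dd z=2z'\eta\varphi_0$. Expanding in an invariant basis that contains $\varphi_0$, we obtain
\[
\dd\eta/\eta-Q_R\,\dd z=\xi\varphi_0+\varphi_1,\qquad \xi'=2z'\eta\ne0,
\]
with $\varphi_1$ invariant. Finally, put
\[
\varphi_2=\dd\xi-2\eta\,\dd z-\tfrac12\xi^2\varphi_0-\xi\varphi_1.
\]
This form is invariant, since $D\varphi_2=2z'\eta(\dd\eta/\eta-Q_R\,\dd z)-\xi'(\xi\varphi_0+\varphi_1)=0$. Exterior differentiation of the three defining equations, starting from $\dd\chi=Q_R\,\dd z\wedge\chi$, yields in turn
\begin{equation}\label{gv}
\dd\varphi_0=\varphi_0\wedge\varphi_1,\qquad \dd\varphi_1=\varphi_0\wedge\varphi_2,\qquad \dd\varphi_2=\varphi_1\wedge\varphi_2.
\end{equation}
For $\kappa\in\C$, all these relations are preserved by the shift
\[
(\xi,\varphi_1,\varphi_2)\mapsto\big(\xi-\kappa,\ \varphi_1+\kappa\varphi_0,\ \varphi_2+\kappa\varphi_1+\tfrac12\kappa^2\varphi_0\big).
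\]

We use shifts to make $\varphi_2=0$. If $\varphi_1\in\C\varphi_0$, first shift so that $\varphi_1=0$. Then (\ref{gv}) gives $\varphi_2=b\varphi_0$ with $b\in\C$, and we shift again with $\kappa^2=-2b$. If $\varphi_1\notin\C\varphi_0$, then $\varphi_0,\varphi_1$ is an invariant basis, because the transcendence degree is at most two. After a shift, $\varphi_2=b\varphi_0$ with $b\in\C$. The first and third equations in (\ref{gv}) then give $b\varphi_0\wedge\varphi_1=b\varphi_1\wedge\varphi_0$, so $b=0$.

With $\varphi_2=0$, let $\varepsilon=-2\eta/\xi$. Then
\[
\dd\varepsilon=\varepsilon\Big(\frac{\dd\eta}{\eta}-\frac{\dd\xi}{\xi}\Big)=\varepsilon(Q_R+\varepsilon)\,\dd z+\tfrac12\varepsilon\xi\varphi_0=\varepsilon(Q_R+\varepsilon)\,\dd z-\chi.
\]
Hence $S=R+\varepsilon$ satisfies $\dd S=(Q+Q_R\varepsilon+\varepsilon^2)\,\dd z=Q(z,S)\,\dd z$.
\end{proof}

At half-integer orders, Bessel functions reduce to exponentials, and we need a second obstruction. It builds on the ideas of \cite{ros,ax}. We note first a consequence of (F2) with $k_1=\C$:
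\begin{equation}\label{algexp}
\text{if $y$ and $\e^y$ are both algebraic over $\C(t)$, then $y$ is constant.}
\end{equation}

\begin{lemma}\label{expo}
Let $k\subset L$ be as in Lemma \ref{step}, and let $y\in L\setminus k$ and $A\in L^*$ satisfy $A'=Ay'$.
\begin{itemize}
\item[(i)] If $(\tilde y,\tilde A)$ is another such pair, then $\dd\tilde y=\kappa\,\dd y$ for some $\kappa\in\C$.
\item[(ii)] Suppose that $y'$ is algebraic over $k(y)$. Then every field automorphism $\sigma$ of $k$ over $\C$ extends to an automorphism of $L$ that fixes all invariant forms and satisfies $\sigma y-y\in k$ and $\sigma A/A\in k$.
\item[(iii)] Suppose that $A$ is a rational function of $y$ over $k$. Then every such $\sigma$ maps the divisor of its finite zeros and poles to a translate of that divisor.
\end{itemize}
\end{lemma}

\begin{proof}
The form $\omega=\dd A/A-\dd y$ is closed and invariant, and it is non-zero by (F2). In both cases of Lemma \ref{step}, the closed invariant forms make up a one-dimensional space over $\C$. So $\dd\tilde A/\tilde A-\dd\tilde y=\kappa\omega$, and (i) follows from (F2).

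For (ii), suppose that case (II) holds. Then $\omega=\kappa(r(\tau)\,\dd\tau-\dd p/p)$, and (F2) with $k_1=k(\tau)$ shows that $y$ is algebraic over $k(\tau)$. As $y\notin k$, it follows that $\tau\in\overline{k(y)}$. By hypothesis this field is closed under differentiation, so it contains $\tau'$, contrary to (II).

Hence case (I) holds. The fields $k$ and $\overline{\C(\tau)}$ are linearly disjoint over $\C$, so $\sigma$ extends to an automorphism of $L$ that fixes $\overline{\C(\tau)}$ pointwise. It fixes $u\,\dd\tau$, and therefore every invariant form. Applying (F2) to $\sigma\omega-\omega=0$ gives $\dd(\sigma y-y)=0$, and then $\dd(\sigma A/A)=0$.

For (iii), the equation $A'=Ay'$ can be solved for $y'$ in $k(y)$, since a non-zero rational function differs from its derivative. Part (ii) then says that applying $\sigma$ to the coefficients of $A$ amounts to translating its argument and multiplying it by an element of $k^*$.
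\end{proof}

The automorphisms here need not commute with differentiation. In particular, for each $v\in k\setminus\C$ there is one with $\sigma v=2v$, as we see by extending $v$ to a transcendence basis.

\section{Closed forms for the mode}\label{sec3}

From now on $t=\beta$ for the GH and VG distributions, with $\lambda,\gamma,\delta$ fixed, and $t=c$ for the McKay Type I distribution, with $m$ fixed. Note that $\alpha$ is an algebraic function of $\beta$. The polynomials $\theta_n$ are defined in Appendix \ref{app}.

\subsection{The mode of the generalized hyperbolic distribution}

\begin{theorem}\label{modgh}
(i) Fix $\lambda\in\mathbb{R}$ and $\gamma,\delta>0$. The GH mode has a closed form in $\beta$ if and only if $\lambda\in\Z$, in which case it is an algebraic function.

(ii) Let $\lambda\in\Z$, and regard $\alpha,\beta,\delta$ as independent variables. The mode is expressible by radicals over $\C(\alpha,\beta,\delta)$ if and only if $\lambda\in\{0,1,2,3\}$.
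\end{theorem}

\begin{proof}
Let $h(z)=zK_{\lambda-1/2}(z)/K_{\lambda-3/2}(z)$. Equation (\ref{mode}) gives $M=\beta h(z)/\alpha^2$, and so
\begin{equation}\label{line}
z^2-(\beta/\alpha)^2h(z)^2=\alpha^2\delta^2.
\end{equation}

(i) Since $\alpha^2=\beta^2+\gamma^2$, equation (\ref{line}) cannot hold on an interval of $\beta$ with $z$ constant. The function $R=z/h(z)=\beta z/(\alpha^2M)$ satisfies $R'=Q(z,R)z'$ with $\nu=\lambda-1/2$. By Proposition \ref{bessel}, a closed form requires $\lambda\in\Z$. For such $\lambda$ the function $h$ is rational, so $z$ and $M$ are algebraic.

(ii) The mode is expressible by radicals exactly when $z$ is. For $\lambda=1$ we have $h(z)=z$, and this is the case. Otherwise, (\ref{half}) gives, in lowest terms,
\[
h=\frac{\theta_{\lambda-1}}{\theta_{\lambda-2}}\quad(\lambda\ge2),\qquad h=\frac{z^2\theta_{-\lambda}}{\theta_{1-\lambda}}\quad(\lambda\le0).
\]
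In both cases $h(z)=z+\lambda-1+O(1/z)$ at infinity, so $h^2$ is not even and $\C(z^2,h^2)=\C(z)$. Thus $z\mapsto(z^2,h(z)^2)$ is birational onto a plane curve. Its degree is $N=2\deg h$, which is $2\lambda-2$ for $\lambda\geq2$ and $4-2\lambda$ for $\lambda\leq0$.

Equation (\ref{line}) describes the intersection of this curve with a generic line. For an irreducible complex curve of degree $N$, the monodromy group of a general hyperplane section is the symmetric group $S_N$ \cite[Chapter III, Section 1]{acgh}. This is therefore the Galois group of (\ref{line}) over $\C(\beta^2/\alpha^2,\alpha^2\delta^2)$. Adjoining two square roots and the indeterminate $\alpha$ does not affect solvability by radicals. So $z$ is expressible by radicals if and only if $N\le4$.
\end{proof}

\subsection{The mode of the variance-gamma distribution}

\begin{theorem}\label{modvg}
Fix $\lambda>1$ and $\gamma>0$. The VG mode has a closed form in $\beta$ if and only if $\lambda\in\Z$. For such $\lambda$, it is expressible by radicals over $\C(\alpha,\beta)$ if and only if $\lambda\le5$.
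\end{theorem}

\begin{proof}
The proof of Theorem \ref{modgh}(i) also applies when $\delta=0$. Let $n=\lambda-1$ be a positive integer. Then $z=\alpha M$ solves $R(z)=\beta/\alpha$, where $R=z\theta_{n-1}/\theta_n$ has degree $n$. The map $R$ is unramified at $0$, and at infinity, where $R=1-n/z+O(z^{-2})$. By (\ref{ric}), its poles are simple and every critical point satisfies
\[
z(1-R^2)=2nR,\qquad \dd^2R/\dd z^2=-2nR/z^2\ne0.
\]
So each critical value comes from just one critical point, which is simple. The monodromy group is thus transitive and generated by transpositions, and hence is $S_n$. It is solvable if and only if $n\le4$.
\end{proof}

\subsection{The mode of the McKay Type I distribution}

\begin{theorem}\label{modmc}
Fix $m>0$. The McKay Type I mode has a closed form in $c$ if and only if $m=1/2$.
\end{theorem}

\begin{proof}
For $m=1/2$ we have $M=\tanh^{-1}(1/c)$, as in \cite{gm}. Suppose that $m\ne1/2$ and that $M$ has a closed form. By (\ref{modeI}), $M$ is not constant, and Proposition \ref{bessel} applies with $z=M$, $R=-c$ and $\nu=m$. So $m=n+1/2$ for an integer $n\ge1$. By (\ref{halfI}),
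\begin{equation}\label{lang}
\e^{2M}=\frac{c\,\theta_n(M)+M\theta_{n-1}(M)}{c\,\theta_n(-M)+M\theta_{n-1}(-M)}.
\end{equation}
By (\ref{algexp}), $M$ is transcendental, and Lemma \ref{expo}(iii) applies with $y=2M$. The numerator and denominator in (\ref{lang}) both have degree $n$ in $M$. The sum of the zeros minus the sum of the poles is therefore unchanged by translation, and so is fixed by every $\sigma$. But $\theta_n(z)=z^n+\frac12n(n+1)z^{n-1}+\cdots$, so this difference equals
\[
-n(n+1)-\frac{2n}{c^2-1}.
\]
It is not constant, so some $\sigma$ moves it. This is a contradiction.
\end{proof}

\section{Closed forms for the median}\label{sec4}

A GH or VG variable has the law of $\beta V+\sqrt V Z$, where $Z$ is standard normal and $V>0$ is independent of $Z$, with density proportional to $v^{\lambda-1}\e^{-(\delta^2/v+\gamma^2v)/2}$. With $\Phi$ the standard normal distribution function, its distribution function is
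\begin{equation}\label{mix}
F(x,\beta)=\mathbb{E}\,\Phi\big(xV^{-1/2}-\beta V^{1/2}\big).
\end{equation}
As in \cite[Lemma 3.3]{go}, we differentiate with the law of $V$ held fixed. For $x>0$ and $q=\sqrt{\delta^2+x^2}$, formula (\ref{int}) gives
\begin{equation}\label{partials}
\frac{\partial F}{\partial x}=C\e^{\beta x}\Big(\frac q\alpha\Big)^{\lambda-1/2}K_{\lambda-1/2}(\alpha q),\qquad
\frac{\partial F}{\partial\beta}=-C\e^{\beta x}\Big(\frac q\alpha\Big)^{\lambda+1/2}K_{\lambda+1/2}(\alpha q),
\end{equation}
where $C>0$ depends only on $\lambda,\gamma,\delta$. The median $x=x(\beta)$ is positive, because $F(0,\beta)<1/2$. Implicit differentiation yields
\[
\frac{K_{\lambda-1/2}(z)}{K_{\lambda+1/2}(z)}=\frac{q}{\alpha x'},\qquad z=\alpha q.
\]
In particular $x'>0$, so $z$ is not constant. Proposition \ref{bessel}, with $\nu=\lambda+1/2$, now shows that
\begin{equation}\label{integer}
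\text{the GH or VG median can have a closed form only if $\lambda\in\Z$.}
\end{equation}
Unlike the mode, the median has no closed form for most integers either.

\subsection{The median of the generalized hyperbolic distribution}

\begin{theorem}\label{medgh}
Fix $\lambda\in\mathbb{R}$ and $\gamma,\delta>0$. The GH median has a closed form in $\beta$ if and only if $\lambda=0$.
\end{theorem}

\begin{proof}
For $\lambda=0$ the median is $\beta\delta/\gamma$ \cite[Theorem 2.7]{go}. By (\ref{integer}), it remains to exclude non-zero integers $\lambda$. Put
\[
\beta=\gamma\sinh v,\quad x=\delta\sinh(v+s),\quad T=\e^v,\quad w=\e^s,\quad \zeta=\delta\gamma,\quad y=\zeta\cosh s,
\]
and
\[
h=\frac{\cosh(v+s)}{\cosh v}=p_+w+\frac{p_-}{w},\qquad p_\pm=\frac{1\pm\tanh v}{2}.
\]
Then $z=\zeta h\cosh^2v$, $q/\alpha=\delta h/\gamma$, $z-\beta x=y$ and $p_+/p_-=T^2$. In the coordinates $(s,v)$, equation (\ref{partials}) becomes
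\begin{equation}\label{sv}
F_s=C_1\e^{-y}B,\qquad F_v=C_1\e^{-y}J,
\end{equation}
where subscripts $s,v$ denote partial derivatives, $C_1>0$ is constant, and, in the notation of (\ref{half}),
\[
B=h^\lambda\tilde K_{\lambda-1/2}(z),\qquad J=h^\lambda\big(\tilde K_{\lambda-1/2}(z)-\tilde K_{\lambda+1/2}(z)\big).
\]
Both $B$ and $J$ are rational in $T$ and $w$. Along the median we have
\begin{equation}\label{level}
Bs'+Jv'=0.
\end{equation}
Also, $T$ and $v'=1/\alpha$ are algebraic in $\beta$, and $\overline{\C(\beta,w)}=\overline{\C(\beta,x)}$.

\medskip
\noindent\emph{Step 1: the median is not algebraic.} Replacing $V$ by $1/V$ in (\ref{mix}) shows that the medians for $(\lambda,\gamma,\delta)$ and $(-\lambda,\delta,\gamma)$ are mutually inverse functions. In this step we may therefore take $\lambda\ge1$. Then $J<0$, so $w$ is not constant along the median.

The function $J$ is a linear combination of the terms $h^{\lambda-j}\cosh^{-2j}v$, $1\le j\le\lambda$. It is thus $\cosh^{-2}v$ times a polynomial in $w$, $1/w$ and $\tanh v$. Integrating in $v$ gives
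\[
F=F_\infty(w)-C_1\e^{-y}P(w,\tanh v),
\]
where $P$ is another such polynomial, chosen so that $P(w,1)=0$. Differentiate in $s$ and let $v\to\infty$. Since $B\to w^\lambda$, we find that $\dd F_\infty/\dd w=C_1w^{\lambda-1}\e^{-y}$.

If the median were algebraic, then $P(w,\tanh v)$ would be an algebraic function $a(w)$ along it. Differentiating $F=1/2$ would give
\[
\frac{\dd a}{\dd w}-\frac\zeta2\Big(1-\frac1{w^2}\Big)a=w^{\lambda-1}.
\]
The average of the conjugates of $a$ is a rational solution $a_0$ of this equation. It has no pole in $\C^*$, as its derivative would have a pole of higher order there. Hence
\[
\int_0^\infty w^{\lambda-1}\e^{-\zeta(w+1/w)/2}\,\dd w=\Big[a_0(w)\e^{-\zeta(w+1/w)/2}\Big]_0^\infty=0,
\]
which is false.

\medskip
\noindent\emph{Step 2: the median has no closed form.} Let $\lambda$ be any non-zero integer, and suppose that there is a closed form. By Step 1, Lemma \ref{step} gives $k\subset L$ with $T\in k$ and $w\in L\setminus k$. In $\Omega_{L/k}$ write $\dd s=\dd w/w$ and $\psi=B\,\dd s$. Equality of the mixed partial derivatives in (\ref{sv}) says that $B_v-J_s=-y_sJ$. Using (\ref{level}) twice, we obtain
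\[
D\psi=\dd(Bs')+v'B_v\,\dd s=v'(B_v-J_s)\,\dd s=-v'y_sJ\,\dd s=y'\psi.
\]
By (F1), $\psi=A\omega$ with $\omega$ invariant and $A'=Ay'$. By (\ref{level}), $y'\in k(w)$, which is a quadratic extension of $k(y)$. So Lemma \ref{expo}(ii) applies. Choose $\sigma$ with $\sigma T=2T$. Then $\sigma y=y+b$ for some $b\in k$, and $\sigma\psi\in k^*\psi$. Therefore
\[
H=\frac{\psi}{\dd y}=\frac{2B}{\zeta(w-1/w)}\quad\text{satisfies}\quad \sigma H\in k^*H.
\]
As a rational function of $w$ over $k$, the function $B$ has the leading terms
\begin{equation}\label{ends}
(p_+w)^\lambda\ \text{ at } w=\infty,\qquad (p_-/w)^\lambda\ \text{ at } w=0.
\end{equation}
If $H$ belonged to $k(y)$, we would have $B(1/w)=-B(w)$, and so $T^{2\lambda}=-1$, which is false. Thus $k(y,H)=k(w)$, and $\sigma$ preserves $k(w)$.

The element $y^2-\zeta^2$ is a square in $k(w)=k(y,\sqrt{y^2-\zeta^2})$, and hence so is its image $(y+b)^2-\zeta^2$. The two quadratics must then have the same roots, so $b=0$. It follows that $\sigma w=w^{\pm1}$, and therefore $\sigma^2w=w$ and $\sigma^2B\in k^*B$. Comparing the two leading terms in (\ref{ends}), we see that $\sigma^2$ fixes $(p_+/p_-)^\lambda=T^{2\lambda}$. This contradicts $\sigma^2T=4T$, since $\lambda\neq0$.
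\end{proof}

\subsection{The median of the variance-gamma distribution}

\begin{theorem}\label{medvg}
Fix $\lambda,\gamma>0$. The VG median has a closed form in $\beta$ if and only if $\lambda\in\{1,2\}$. With $\rho=\beta/\alpha$, it equals $\log(1+\rho)/(\alpha-\beta)$ for $\lambda=1$, and
\begin{equation}\label{lambert}
\frac{1}{\alpha-\beta}\bigg[\rho-2-W_{-1}\bigg(-\frac{2\e^{\rho-2}}{(1+\rho)^2}\bigg)\bigg]
\end{equation}
for $\lambda=2$, where $W_{-1}$ is the lower real branch of the Lambert function.
\end{theorem}

\begin{proof}
By (\ref{integer}), we may assume that $\lambda=N+1$ for an integer $N\ge0$. The VG distribution is the law of $X_1/(\alpha-\beta)-X_2/(\alpha+\beta)$, where $X_1,X_2$ are independent gamma variables with shape $\lambda$ and unit scale \cite[Section 3]{gm}. Let $x$ be the median, $y=(\alpha-\beta)x$ and $\varepsilon=(1-\rho)/2$. Conditioning on $X_2$, and absorbing an exponential factor into its density, turns $1-F=1/2$ into
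\begin{equation}\label{vgeq}
\e^y=2(1-\varepsilon)^\lambda\sum_{j=0}^N\frac{\mathbb{E}[(y+\varepsilon X_2)^j]}{j!}.
\end{equation}
For $\lambda=1$ this gives the known formula. For $\lambda=2$ it reads $\e^y=\frac12(1+\rho)^2(y+2-\rho)$. Since $y+2-\rho>1$, we obtain (\ref{lambert}).

Let $N\ge2$, and suppose that there is a closed form. For a fixed number $y$, the right-hand side of (\ref{vgeq}) is a polynomial in $\varepsilon$ that vanishes at $\varepsilon=1$, so it is not a non-zero constant. Hence $y$ is not constant, and by (\ref{algexp}) it is transcendental. Lemma \ref{expo}(iii) applies. As a polynomial in $y$, the right-hand side is proportional to $y^N+a_1y^{N-1}+a_2y^{N-2}+\cdots$, where
\[
a_1=N(1+\lambda\varepsilon),\qquad a_2=N(N-1)\big(1+\lambda\varepsilon+\tfrac12\lambda(\lambda+1)\varepsilon^2\big).
\]
Its roots $y_1,\ldots,y_N$ satisfy
\[
\sum_{i<j}(y_i-y_j)^2=(N-1)a_1^2-2Na_2=-N^2(N-1)(1+\lambda\varepsilon^2).
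\]
The left-hand side is unchanged by translation, and so is fixed by every $\sigma$. The right-hand side is not constant, which is a contradiction.
\end{proof}

\begin{corollary}
Let $\overline Z$ be the mean of $n$ independent copies of the product of the coordinates of a standard bivariate normal vector with correlation $\rho\in(0,1)$. The median of $\overline Z$ has a closed form in $\rho$ if and only if $n\in\{2,4\}$.
\end{corollary}

\begin{proof}
By \cite[Section 2.2]{gm}, $n\overline Z/\sqrt{1-\rho^2}$ is VG distributed with $\lambda=n/2$, $\gamma=1$ and $\beta=\rho/\sqrt{1-\rho^2}$. The scale factor and the change of variable are algebraic, so Theorem \ref{medvg} applies.
\end{proof}

\subsection{The median of the McKay Type I distribution}

\begin{theorem}\label{medmc}
There is no $m>-1/2$ for which the McKay Type I median has a closed form in $c$.
\end{theorem}

\begin{proof}
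Let $p(x)$ be the density (\ref{mck}) and $F$ its distribution function. Then
\[
(c^2-1)\frac{\partial F}{\partial c}=xp(x)\bigg(c+\frac{I_{m+1}(x)}{I_m(x)}\bigg).
\]
Indeed, both sides tend to zero as $x\downarrow0$, and by (\ref{diff}) both have $x$-derivative $((2m+1)c-(c^2-1)x)p(x)$. The median $x=x(c)$ therefore satisfies
\begin{equation}\label{mcode}
x'=-\frac{x}{c^2-1}\bigg(c+\frac{I_{m+1}(x)}{I_m(x)}\bigg)<0.
\end{equation}
Suppose that it has a closed form. Proposition \ref{bessel}, with $z=x$, $R=-I_m(x)/I_{m+1}(x)$ and $\nu=m+1$, shows that $m-1/2$ is a non-negative integer.

By (\ref{halfI}), $I_{m+1}(x)/I_m(x)$ is then a fractional linear function of $\e^{2x}$ with coefficients in $\C(x)$. It is non-degenerate, since the ratio is odd and tends to $1$ as $x\to\infty$, and so is not rational. Thus (\ref{mcode}) gives $\e^{2x}\in\C(c,x,x')$, and $x$ is transcendental by (\ref{algexp}). Integrating (\ref{mck}) with the help of (\ref{halfI}), we also get
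\[
\tfrac12=1-F=\e^{-(c-1)x}\big(P_1(x)+\e^{-2x}P_2(x)\big),
\]
for some polynomials $P_1,P_2$ over $\C(c)$. Hence $\e^{(c-1)x}\in\C(c,x,x')$ as well. Lemma \ref{expo}(i), with $y=2x$ and $\tilde y=(c-1)x$, now says that $(c-1)/2$ is constant. This is false, as $c$ is the independent variable.
\end{proof}

\subsection{Further comments}

Outside the cases of Table \ref{tab}, a bound that has a closed form near each point cannot equal the median or the non-zero mode on any interval of the asymmetry parameter, however short. This remains true if its constants depend in an arbitrary way on the other parameters, for instance through the medians of gamma distributions used in \cite{gm,go}.

Our results do not limit the numerical accuracy of such bounds. Nor do they exclude infinite series or general definite integrals depending on a parameter; see \cite{sch} for explicit representations of GH quantiles.

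The requirement that indices stay fixed cannot simply be dropped. If $X$ has density (\ref{mck}) with $m=1/2$, then $\e^{-2X}$ has the beta distribution with parameters $(c-1)/2$ and $2$. The median of $X$ can thus be written using a beta quantile whose shape parameter varies with $c$. Similarly, the mode for $m=3/2$ is the inverse Langevin function at $1/c$, which is a generalized Lambert function with parameters depending on $c$ \cite{mk}. By Theorem \ref{modmc}, it cannot be reduced to the ordinary Lambert function.

\appendix
\section{Modified Bessel functions}\label{app}

The formulas below follow from \cite[Chapter 10]{olver}. For $z>0$, we have $K_{-\nu}(z)=K_\nu(z)>0$, and $K_\nu(z)$ is strictly increasing in $\nu\ge0$. Also,
\begin{gather}
\int_0^\infty v^{\nu-1}\e^{-(q^2/v+\alpha^2v)/2}\,\dd v=2(q/\alpha)^\nu K_\nu(\alpha q),\quad \alpha,q>0,\label{int}\\
\frac{\dd}{\dd z}\big(z^\nu I_\nu(z)\big)=z^\nu I_{\nu-1}(z),\qquad \frac{\dd}{\dd z}\big(z^{-\nu}I_\nu(z)\big)=z^{-\nu}I_{\nu+1}(z).\label{diff}
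\end{gather}
Both $K_{\nu-1}(z)/K_\nu(z)$ and $-I_{\nu-1}(z)/I_\nu(z)$ solve
\begin{equation}\label{ric}
\frac{\dd R}{\dd z}=R^2+\frac{2\nu-1}{z}R-1.
\end{equation}
The general solution is $R=-u_z/u-\nu/z$, where $u\ne0$ solves the modified Bessel equation of order $\nu$. Liouville's theorem states that such a $u$ can have an algebraic logarithmic derivative only if $\nu-1/2\in\Z$. In fact, for all other $\nu$ the differential Galois group is $\mathrm{SL}_2(\C)$ \cite[Appendix]{kol}. So (\ref{ric}) has an algebraic solution only if $\nu-1/2\in\Z$.

The reverse Bessel polynomials are given by $\theta_0=1$, $\theta_1=z+1$ and $\theta_{n+1}=(2n+1)\theta_n+z^2\theta_{n-1}$. They satisfy $\theta_n(0)\ne0$, so consecutive ones are coprime. Writing $\tilde K_\nu(z)=\sqrt{2z/\pi}\,\e^zK_\nu(z)$, we have, for $n=0,1,\ldots$,
\begin{gather}
\tilde K_{\pm(n+1/2)}(z)=\frac{\theta_n(z)}{z^n}=1+\frac{n(n+1)}{2z}+\cdots,\label{half}\\
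\sqrt{2\pi}\,z^{n+1/2}I_{n+1/2}(z)=(-1)^n\big(\theta_n(-z)\e^z-\theta_n(z)\e^{-z}\big).\label{halfI}
\end{gather}

\end{document}
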